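# One-scenario optimality theorems with limiting subgradients for robust multiobjective optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust multiobjective problems whose data are locally Lipschitz in the decision variable, uniformly in the uncertain parameters, and upper semicontinuous and concave in those parameters on compact convex sets. Lee and Lee obtained a multiplier rule with one worst-case scenario per function, using Clarke subgradients and assuming Clarke regularity. We show that regularity can be dropped. Our main result removes the convexification as well. If the decision space is Asplund, the parameters are finite-dimensional, and the data have Lipschitz gradients in the parameters, locally uniformly in the decision variable, then one scenario and one limiting subgradient per function suffice. Here limits are taken in both the point and the scenario. The smoothness assumption is sharp on the Hölder scale: for every $\alpha\in(0,1)$, the rule fails for a problem on $\mathbb R^7$ with an $\alpha$-Hölder derivative in a single uncertain parameter.

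*2020 Mathematics Subject Classification.* 90C29, 90C46, 49J52.

*Key words and phrases.* Robust multiobjective optimization, worst-case scenario, limiting subdifferential, slope, multiplier rule.

## 1. Introduction

Let $X$ be a real Banach space, and let $\mathcal U_1,\dots,\mathcal U_p,\mathcal V_1,\dots,\mathcal V_m$ be nonempty compact convex subsets of Hausdorff locally convex spaces. Functions $f_i:X\times\mathcal U_i\to\mathbb R$ and $g_j:X\times\mathcal V_j\to\mathbb R$ define the uncertain problem

$$\text{(UMP)}\qquad \text{Minimize }(f_1(x,u_1),\dots,f_p(x,u_p))\quad\text{subject to } g_j(x,v_j)\le0,\ j=1,\dots,m.$$

With $\phi_i(x)=\max_{u_i}f_i(x,u_i)$ and $\psi_j(x)=\max_{v_j}g_j(x,v_j)$, its worst-case counterpart is

$$\text{(RMP)}\qquad \text{Minimize }(\phi_1(x),\dots,\phi_p(x))\quad\text{over }\mathcal C=\{x:\psi_j(x)\le0\text{ for all }j\}.$$

A point $x^*\in\mathcal C$ is *weakly robust efficient* if no $x\in\mathcal C$ satisfies $\phi_i(x)<\phi_i(x^*)$ for all $i$. It is *properly robust efficient*, with constant $M>0$, if whenever $x\in\mathcal C$ and $\phi_i(x)<\phi_i(x^*)$, some $k$ satisfies
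$$\phi_i(x^*)-\phi_i(x)\le M(\phi_k(x)-\phi_k(x^*)).$$

Lee and Lee [7, Theorems 3.3 and 3.6], extending Lee and Son [8], proved multiplier rules for these solutions with one worst-case scenario per function. They assume concavity in the parameters, Clarke regularity in $x$, and upper semicontinuity of the Clarke subdifferential. Chuong [2] and Saadati and Oveisiha [13] use the smaller limiting subdifferential and need no concavity, but they take its convex hull over the active scenarios. The general estimates of Mordukhovich and Nghia [11] and Pérez-Aros [12] for supremum functions also combine subgradients from several scenarios. One-scenario conditions are studied by Guo, Ye and Zhang [6] for continuously differentiable data, and by Li, Zhu and So [9] for data weakly convex in $x$. In both classes the limiting and Clarke subdifferentials agree. For data affine in finitely many parameters, a limiting rule follows from the chain rules in [10].

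Our aim is a one-scenario rule without convexification for data that are nonregular in $x$ and nonlinear in the parameters. Under the semicontinuity, Lipschitz and concavity conditions (C0)–(C2) below, we prove a primal condition in every Banach space (Theorem 3.1). It has two consequences (Theorems 3.3 and 3.4).

- If the Clarke subdifferentials are upper semicontinuous, both rules of [7] hold without regularity. The rule for properly efficient solutions no longer needs $X=\mathbb R^n$.
- If $X$ is Asplund and the data are $C^{1,1}$ in finite-dimensional parameters, locally uniformly in $x$, both rules hold with limiting subgradients and no convex hull.

Example 3.6 shows that the second statement becomes false when $C^{1,1}$ is replaced by $C^{1,\alpha}$, for any $\alpha<1$. To our knowledge, that statement and its sharpness are new. In [7] the uncertainty sets are sequentially compact and their linear structure is implicit. Our comparisons refer to the compact convex sets specified above.

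## 2. Preliminaries

We write $B(x,r)$ for a closed ball and $|\cdot|$ for a Euclidean norm. For a locally Lipschitz $\varphi$, the symbols $\varphi^\circ$ and $\partial^C\varphi$ denote Clarke's directional derivative and subdifferential [3].

**Definition 2.1** ([4]). The *slope* of $\varphi$ at $x$ is
$$|\nabla\varphi|(x)=\limsup_{y\to x}\frac{\max\{\varphi(x)-\varphi(y),0\}}{\|x-y\|}.$$

Adding an $s$-Lipschitz function changes the slope by at most $s$. We use Ekeland's principle [5] in the following form.

**(E)** If $\varphi$ is continuous and $\varphi\ge\varphi(z)-\eta$ on $B(z,r)$, then $|\nabla\varphi|(y)\le2\eta/r$ for some $y\in B(z,r/2)$.

When $X$ is Asplund, the limiting subdifferential $\partial^M\varphi(x)$ consists of the weak* limits of sequences of Fréchet subgradients at points tending to $x$. For locally Lipschitz functions it is nonempty, is bounded by the Lipschitz constant, contains $0$ at a local minimizer, and satisfies $\partial^M(\varphi_1+\varphi_2)\subset\partial^M\varphi_1+\partial^M\varphi_2$. Moreover, bounded sequences in $X^*$ have weak* convergent subsequences. See [10] for these facts.

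Let $\mathcal V$ be a nonempty compact convex subset of a Hausdorff locally convex space, and let $g:X\times\mathcal V\to\mathbb R$.

**Definition 2.2.** For Asplund $X$, let $\bar\partial_xg(x,v)$ be the set of weak* limits of sequences $\xi_k\in\partial^M_xg(x_k,v_k)$ with $(x_k,v_k)\to(x,v)$.

This set equals $\partial^M_xg(x,v)$ when $\partial_x^Mg$ is sequentially weak* closed at $(x,v)$, which is the usual limiting analogue of (C4) below. We consider these conditions.

- **(C0)** $g(x,\cdot)$ is concave for every $x$.
- **(C1)** $g$ is upper semicontinuous.
- **(C2)** $g(\cdot,v)$ is locally Lipschitz, uniformly in $v$.
- **(C3)** $g(\cdot,v)$ is Clarke regular for every $v$.
- **(C4)** $\partial^C_xg$ is weak* upper semicontinuous in $(x,v)$.
- **(C5)** $\mathcal V$ lies in a Euclidean space, and $g(x,\cdot)$ is the restriction of a differentiable function whose gradient is Lipschitz on $\mathcal V$, with a constant locally uniform in $x$.

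Conditions (C0)–(C4) are those of [7]. We never use (C3). Condition (C4) makes $g_x^\circ(x,v;d)$ upper semicontinuous in $(x,v)$ for each $d$.

For the rest of this section assume (C0)–(C2). Put $\psi(x)=\max_vg(x,v)$, and let $\mathcal V(x)$ be the set of maximizers. If $W\supset\mathcal V(\bar x)$ is open in $\mathcal V$, compactness of $\mathcal V\setminus W$ and (C1)–(C2) give $\eta>0$ such that, for all $x$ near $\bar x$,
$$g(x,v)\ge\psi(x)-\eta\quad\Longrightarrow\quad v\in W. \tag{2.1}$$

The next lemma is the main step. It adds a prescribed amount of concavity in $v$ at an arbitrarily small cost in slope. Its sums of quadratics with moving centres recall the Borwein–Preiss principle [1], but here they act on the maximizing variable and their total weight is not small.

**Lemma 2.3.** *Suppose $|\nabla\psi|(\bar x)<s$. Let $O\ni\bar x$ and $W\supset\mathcal V(\bar x)$ be open, and let $\ell$ be a continuous linear functional. Then there are $x\in O$ and a quadratic polynomial $q$ with leading coefficient at least $1$ such that*
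$$\psi_q:=\max_{v\in\mathcal V}\,[g(\cdot,v)-q(\ell(v))]$$
*has slope less than $s$ at $x$, and all maximizers defining $\psi_q(x)$ lie in $W$.*

*Proof.* Shrink $O$ so that (2.1) holds on $O$ and all $g(\cdot,v)$ are $L$-Lipschitz there, with $L>0$.

*Step 1: basic estimates.* Let $q$ have leading coefficient $\kappa>0$, let $\bar v$ attain $\psi_q(x)$, and put $w_q(x)=\ell(\bar v)$. Compare $\bar v$ with $\bar v+t(v-\bar v)$, use concavity, and let $t\downarrow0$. This gives
$$g(x,v)\le g(x,\bar v)+q'(w_q(x))\,(\ell(v)-w_q(x)), \tag{2.2}$$
or equivalently
$$g(x,v)-q(\ell(v))\le\psi_q(x)-\kappa(\ell(v)-w_q(x))^2. \tag{2.3}$$
Thus $w_q(x)$ does not depend on the choice of $\bar v$. Apply (2.3) to a maximizer at $y$, exchange $x$ and $y$, and add. We obtain
$$\kappa(w_q(x)-w_q(y))^2\le L\|x-y\|\qquad(x,y\in O). \tag{2.4}$$

Call $(q,x)$ *admissible* if $x\in O$ and $|q'(w_q(x))|\operatorname{diam}\ell(\mathcal V)<\eta$. By (2.1) and (2.2), the maximizers of an admissible pair lie in $W$.

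Choose $|\nabla\psi|(\bar x)<s_1<s_0<s$. Then $\bar x$ minimizes $\psi+s_1\|\cdot-\bar x\|$ on a ball in $O$. For $q(t)=\kappa_0t^2$, we have $\psi_q\to\psi$ uniformly as $\kappa_0\downarrow0$. Hence, for some $\kappa_0\in(0,1)$, (E) gives an admissible pair $(q,x)$ with $|\nabla\psi_q|(x)<s_0$.

*Step 2: increasing the leading coefficient.* Fix $\theta\in(0,1)$, an integer $n\ge\theta^{-2}$, and
$$\delta_j=\theta(\theta/3)^{n-j}\qquad(0\le j\le n).$$
Let $(q,x_0)$ be admissible, with leading coefficient $\kappa$ and $|\nabla\psi_q|(x_0)<\sigma$. We claim that for some $\delta\in[\delta_0,\theta]$ there is an admissible pair $(\tilde q,\tilde x)$ with leading coefficient $(1+\delta)\kappa$ and
$$|\nabla\psi_{\tilde q}|(\tilde x)<\sigma+11L\theta\delta. \tag{2.5}$$

Write $w=\sqrt\kappa\,w_q$ and
$$P(x)=\psi_q(x)-\psi_q(x_0)+\sigma\|x-x_0\|.$$
Take $R>0$ so small that, with $r=R^2/L$, the ball $B(x_0,nr)$ lies in $O$ and $P\ge0$ on it.

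Starting from $x_0$, and as long as possible for $j<n$, choose $x_{j+1}\in B(x_j,r)$ with
$$w(x_{j+1})>w(x_j)+\theta R,\qquad P(x_{j+1})\le3\delta_jR^2=\theta\delta_{j+1}R^2.$$
If $x_n$ were reached, (2.4) would give $n\theta R<w(x_n)-w(x_0)\le\sqrt n\,R$, contrary to the choice of $n$. So the process stops at some $z=x_j$ with $j<n$. Put $\delta=\delta_j$. Then $P(z)\le\theta\delta R^2$, and each $y\in B(z,r)$ satisfies
$$w(y)\le w(z)+\theta R\quad\text{or}\quad P(y)>3\delta R^2. \tag{2.6}$$

Define $c=w(z)-R$, $\tilde q(t)=q(t)+\delta(\sqrt\kappa\,t-c)^2$, and
$$\tilde P(y)=\psi_{\tilde q}(y)-\psi_q(x_0)+\sigma\|y-x_0\|+\delta R^2.$$
On $B(z,r)$ we have $0\le w(y)-c\le2R$ by (2.4). Testing with a maximizer for $\psi_q(y)$ and using either alternative in (2.6), we get
$$\tilde P(y)\ge P(y)+\delta R^2-\delta(w(y)-c)^2\ge-3\theta\delta R^2.$$
On the other hand, (2.3) and $\delta\le\theta$ give
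$$\tilde P(z)\le P(z)+\delta R^2-\min_{t\in\mathbb R}[t^2+\delta(t+R)^2]
=P(z)+\frac{\delta^2R^2}{1+\delta}\le2\theta\delta R^2.$$
By (E), some $\tilde x\in B(z,r/2)$ satisfies $|\nabla\tilde P|(\tilde x)\le10L\theta\delta$. This proves (2.5).

To check admissibility, let $\tilde w=\sqrt\kappa\,w_{\tilde q}(\tilde x)$. The same test and (2.3) give
$$\psi_q(\tilde x)-4\delta R^2\le\psi_{\tilde q}(\tilde x)\le\psi_q(\tilde x)-(\tilde w-w(\tilde x))^2,$$
so $|\tilde w-w(\tilde x)|\le2R$. Since $n$ does not depend on $R$, (2.4) shows that $\tilde w$ and $c$ tend to $w(x_0)$ as $R\downarrow0$. Therefore $\tilde q'(w_{\tilde q}(\tilde x))\to q'(w_q(x_0))$, and the new pair is admissible for small $R$.

*Step 3: iteration.* Start with the pair from Step 1 and repeat Step 2 until the leading coefficient is at least $1$. This takes finitely many steps, because $\delta\ge\delta_0$. The final coefficient is less than $2$, so the values of $\delta$ used satisfy
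$$\sum\delta\le2\sum\log(1+\delta)\le2\log(2/\kappa_0).$$
The final slope is less than $s_0+22L\theta\log(2/\kappa_0)$. As $\kappa_0$ was chosen before $\theta$, this is less than $s$ for small $\theta$. □

**Lemma 2.4.** *Let $\bar x,s,O,W$ be as in Lemma 2.3, and let $A$ be a continuous linear map into a Euclidean space. Then there are $x\in O$ and $\bar v\in W$ such that, for all $y$ near $x$,*
$$\sup_{v\in\mathcal V}\{g(y,v)-g(x,v)-|A(v-\bar v)|^2\}\ge-s\|y-x\|.$$

*Proof.* Apply Lemma 2.3 successively to the coordinates $\ell_i$ of $A$. Each time, replace the function and the point by the new ones, and keep $O,W,s$. Conditions (C0)–(C2) persist. We obtain $G=g-\sum_iq_i\circ\ell_i$ and $x\in O$ such that $\Psi=\max_vG(\cdot,v)$ has slope less than $s$ at $x$, with a maximizer $\bar v\in W$.

Since $G(x,\cdot)+|A\cdot|^2$ is concave, the argument for (2.3) gives $G(x,v)\le\Psi(x)-|A(v-\bar v)|^2$. The supremum in the statement is therefore at least $\Psi(y)-\Psi(x)$. □

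The last lemma is an interpolation estimate of Landau type.

**Lemma 2.5.** *Assume also (C5). Each point of $X$ has a neighborhood $O$ and a constant $C$ such that, for $x,y\in O$, the function $h=g(y,\cdot)-g(x,\cdot)$ satisfies*
$$|h(v)-h(v')|\le C\|y-x\|^{1/2}|v-v'|\qquad(v,v'\in\mathcal V).$$

*Proof.* Work in the affine hull of $\mathcal V$, where $\mathcal V$ contains a ball $B(v_0,r)$, and let $D=\operatorname{diam}\mathcal V$. Choose $O$ of diameter at most $1$ on which (C2) and (C5) hold with constants $L$ and $K$. Put $t=\|y-x\|^{1/2}$. For a unit vector $e$, both points $v+t(v_0\pm re-v)$ lie in $\mathcal V$. Since $|h|\le Lt^2$ and $\nabla h$ is $2K$-Lipschitz, Taylor's estimate at these points gives
$$2tr|\langle\nabla h(v),e\rangle|\le2Lt^2+2KD^2t^2.$$
Thus $C=(L+KD^2)/r$ works. □

## 3. Necessary optimality theorems

Throughout this section, all $f_i$ and $g_j$ satisfy (C0)–(C2). Let $\mathcal U_i(x)$ and $\mathcal V_j(x)$ be their sets of maximizers, and put
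$$\Omega=\prod_i\mathcal U_i\times\prod_j\mathcal V_j,\qquad \Omega(x)=\prod_i\mathcal U_i(x)\times\prod_j\mathcal V_j(x).$$
For $\omega=(u,v)\in\Omega$ and $\nu=(\mu,\lambda)$, define
$$\mathcal L(x,\nu,\omega)=\sum_i\mu_if_i(x,u_i)+\sum_j\lambda_jg_j(x,v_j).$$
Given $x^*\in\mathcal C$, let $J=\{j:\psi_j(x^*)=0\}$ and
$$\Lambda=\Big\{(\mu,\lambda)\ge0:\ \sum_i\mu_i+\sum_j\lambda_j=1,\ \ \lambda_j=0\text{ for }j\notin J\Big\}.$$

We begin with a primal condition that needs none of (C3)–(C5).

**Theorem 3.1.** *Let $x^*$ be weakly robust efficient. Let $\varepsilon>0$, let $W\supset\Omega(x^*)$ be open in $\Omega$, and let $A$ be a continuous linear map into a Euclidean space. Then there are $x\in B(x^*,\varepsilon)$, $\nu\in\Lambda$ and $\bar\omega\in W$ such that, for all $y$ near $x$,*
$$\sup_{\omega\in\Omega}\{\mathcal L(y,\nu,\omega)-\mathcal L(x,\nu,\omega)-|A(\omega-\bar\omega)|^2\}\ge-\varepsilon\|y-x\|. \tag{3.1}$$

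*Proof.* Put $\Phi=(\phi_1,\dots,\phi_p,\psi_1,\dots,\psi_m)$. A point near $x^*$ either violates a constraint indexed by $J$, or is feasible and fails to improve some objective. Hence
$$\max_{\nu\in\Lambda}\langle\nu,\Phi(x)-\Phi(x^*)\rangle\ge0\quad\text{for $x$ near }x^*. \tag{3.2}$$
By (2.1), applied to the sum of all the data, there is an open neighborhood $O\subset B(x^*,\varepsilon)$ of $x^*$ on which $\Omega(x)\subset W$.

The maximum in (3.2) has slope $0$ at $x^*$. Apply Lemma 2.4 with parameter set $\Lambda$ and the identity map. Completing the square, we find $x'\in O$ and $\nu\in\Lambda$ with
$$\langle\nu,\Phi(y)-\Phi(x')\rangle+\tfrac14|\Phi(y)-\Phi(x')|^2\ge-\tfrac\varepsilon2\|y-x'\|$$
for $y$ near $x'$. Since $\Phi$ is locally Lipschitz, $\langle\nu,\Phi\rangle$ has slope less than $\varepsilon$ at $x'$.

Form $\Omega'\subset\Omega$ by replacing each factor whose multiplier is zero with one of its maximizers at $x'$. Then $\max_{\omega\in\Omega'}\mathcal L(\cdot,\nu,\omega)=\langle\nu,\Phi\rangle$, and the maximizers at $x'$ lie in $\Omega(x')\subset W$. A second application of Lemma 2.4 gives (3.1), even with the supremum restricted to $\Omega'$. □

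**Definition 3.2.** Let $\mathcal D$ be $\partial^C_x$ or $\bar\partial_x$. Condition (CQ) holds for $\mathcal D$ at $x^*$ if
$$0\in\sum_{j\in J}\lambda_j\mathcal Dg_j(x^*,v_j),\qquad\lambda_j\ge0,\quad v_j\in\mathcal V_j(x^*),$$
forces $\lambda_j=0$ for all $j\in J$.

The qualification (ENMFCQ) of [7] asks for one $d$ with $g^\circ_{jx}(x^*,v_j;d)<0$ for all $j\in J$ and $v_j\in\mathcal V_j(x^*)$. Pairing with $d$ shows that it implies (CQ) for $\partial_x^C$.

We now state the main theorem.

**Theorem 3.3.** *Let $x^*$ be weakly robust efficient. Consider the assertion that there exist $\nu=(\mu,\lambda)\in\Lambda$ and $\omega^*=(u^*,v^*)\in\Omega(x^*)$ with*
$$0\in\sum_{i=1}^p\mu_i\mathcal Df_i(x^*,u_i^*)+\sum_{j=1}^m\lambda_j\mathcal Dg_j(x^*,v_j^*),\qquad \lambda_jg_j(x^*,v_j^*)=0\ \text{ for all }j. \tag{3.3}$$

*(i) If all the data satisfy (C4), the assertion holds for $\mathcal D=\partial^C_x$.*

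*(ii) If all the data satisfy (C5), there is a sequence $(x_k,\nu_k,\omega_k)$ in $X\times\Lambda\times\Omega$, converging to some $(x^*,\nu,\omega^*)$ with $\omega^*\in\Omega(x^*)$, such that*
$$|\nabla\mathcal L(\cdot,\nu_k,\omega_k)|(x_k)\to0. \tag{3.4}$$
*If in addition $X$ is Asplund, the assertion holds for $\mathcal D=\bar\partial_x$.*

*In either case, $\mu\ne0$ in (3.3) if (CQ) holds for the corresponding $\mathcal D$.*

*Proof.* Complementarity holds on all of $\Lambda\times\Omega(x^*)$, and the last sentence follows from Definition 3.2.

(i) Consider triples $a=(\varepsilon,W,S)$, where $\varepsilon>0$, $W\supset\Omega(x^*)$ is open, and $S$ is a finite set of continuous linear functionals. Direct them by decreasing $\varepsilon$ and $W$ and increasing $S$. Let $A_a$ have the members of $S$ as coordinates, and take $x_a,\nu_a,\bar\omega_a$ from Theorem 3.1. Along a subnet, $(\nu_a,\bar\omega_a)\to(\nu,\omega^*)\in\Lambda\times\Omega(x^*)$.

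Fix a unit vector $d\in X$. By (3.1), there are $t_a\in(0,\varepsilon)$ and $\omega_a\in\Omega$ with
$$\mathcal L(x_a+t_ad,\nu_a,\omega_a)-\mathcal L(x_a,\nu_a,\omega_a)\ge|A_a(\omega_a-\bar\omega_a)|^2-2\varepsilon t_a.$$
The left side tends to $0$ by (C2), so $\omega_a-\bar\omega_a\to0$ weakly. The weak and original topologies agree on the compact set $\Omega$, so $\omega_a\to\omega^*$.

Drop the square and divide by $t_a$. By Lebourg's mean value theorem [3, Theorem 2.3.7], the difference quotient of each function is at most its Clarke derivative in direction $d$ at some point of $[x_a,x_a+t_ad]$. Hence (C4) gives
$$\sum_i\mu_if^\circ_{ix}(x^*,u_i^*;d)+\sum_j\lambda_jg^\circ_{jx}(x^*,v_j^*;d)\ge0.$$
The pair $(\nu,\omega^*)$ does not depend on $d$. The left side is the support function of the weak* compact convex set in (3.3), which therefore contains $0$.

(ii) Lemma 2.5, applied to each function, gives a constant $C$ such that
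$$\mathcal L(y,\nu,\omega)-\mathcal L(x,\nu,\omega)\le\mathcal L(y,\nu,\bar\omega)-\mathcal L(x,\nu,\bar\omega)+C\|y-x\|^{1/2}|\omega-\bar\omega|$$
for $x,y$ near $x^*$, $\nu\in\Lambda$ and $\omega,\bar\omega\in\Omega$. Apply Theorem 3.1 with $\varepsilon=1/k$, $A=kI$, and $W$ the open $1/k$-neighborhood of $\Omega(x^*)$. Call the result $(x_k,\nu_k,\omega_k)$. Since
$$C\|y-x\|^{1/2}t-k^2t^2\le\frac{C^2}{4k^2}\|y-x\|\qquad(t\in\mathbb R),$$
the slope in (3.4) is less than $\varepsilon_k=2/k+C^2/(4k^2)$ for large $k$. Passing to a convergent subsequence proves the first claim.

Thus $x_k$ is a local minimizer of $\mathcal L(\cdot,\nu_k,\omega_k)+\varepsilon_k\|\cdot-x_k\|$. If $X$ is Asplund, the sum rule gives $\xi_{ik}\in\partial^M_xf_i(x_k,u_{ik})$ and $\zeta_{jk}\in\partial^M_xg_j(x_k,v_{jk})$ with
$$\Big\|\sum_i\mu_{ik}\xi_{ik}+\sum_j\lambda_{jk}\zeta_{jk}\Big\|\le\varepsilon_k.$$
These subgradients are bounded by (C2). Weak* convergent subsequences yield (3.3). □

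Properly efficient solutions admit positive multipliers. The scalarization used below is a variant of [7, Lemma 3.5].

**Theorem 3.4.** *Let $x^*$ be properly robust efficient with constant $M$, and put $\beta=1/(p(1+M))$. Each part of Theorem 3.3 holds, under its own hypotheses, with $\mu_i\ge\beta\sum_k\mu_k$ for every $i$. In particular, all $\mu_i$ in (3.3) are positive under (CQ).*

*Proof.* Let $\Lambda'$ be the compact convex subset of $\Lambda$ defined by these inequalities. The preceding proofs apply to $\Lambda'$ once (3.2) is verified for it.

If $x$ is infeasible and near $x^*$, put all the weight on a violated constraint. If $x$ is feasible, let $d_i=\phi_i(x)-\phi_i(x^*)$ and $d_k=\max_id_i$. Then $d_k\ge0$ and $d_i\ge-Md_k$ for all $i$. For $\lambda=0$ and $\mu=\beta(1,\dots,1)+(1-p\beta)e_k$, we obtain
$$\sum_i\mu_id_i\ge(1-p\beta-p\beta M)d_k=0.\qquad\square$$

**Example 3.5.** Take $p=1$, no constraints, and $f(x,u)=-e^u|x|-u^2$ on $\mathbb R\times[-1,1]$. All of (C0)–(C5) hold except (C3). The only worst-case scenario at $x=0$ is $u=0$, and $\bar\partial_xf(0,0)=\{-1,1\}$. Theorem 3.3(ii) shows that $0$ is not a solution. A rule using the convex hull $[-1,1]$ cannot detect this.

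The final example shows that Hölder continuity of the gradient cannot replace (C5).

**Example 3.6.** *For every $\alpha\in(0,1)$ there is a continuous $f:\mathbb R^7\times[-1,1]\to\mathbb R$ with the following properties.*

1. *$f(\cdot,u)$ is Lipschitz uniformly in $u$, and $f(x,\cdot)$ is concave with an $\alpha$-Hölder derivative, uniformly in $x$.*
2. *The point $0$ is a global minimizer of $\max_uf(\cdot,u)$.*
3. *For some $c_0>0$, we have $|\nabla f(\cdot,u)|(x)\ge c_0$ for all $x$ near $0$ and all $u$.*

A Fréchet subgradient has norm at least the slope. So property 3 excludes (3.4) and gives $0\notin\bar\partial_xf(0,u)$ for every $u$.

*Proof.* We build the function on a compact set of sequences, embed that set in $\mathbb R^7$, and extend. Take $\rho>0$ sufficiently small, in particular with $2\rho^{1-\alpha}<1$, and put
$$\theta=2\rho,\qquad\varepsilon=2\rho^2,\qquad\gamma=\varepsilon^2.$$
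The constants in $O(\cdot)$ are absolute.

*Step 1: a function of sequences.* Give $Q=[-1,1]^{\mathbb N}$ the metric $d(\tau,\tau')=\sum_{k\ge1}\varepsilon^k|\tau_k-\tau'_k|$. Let $s_R(z)=\max\{-R,\min\{z,R\}\}$ and $H_R(z)=\int_0^zs_R$. For $\tau\in Q$ and $|u|\le1$, define
$$z_k=\rho^{-k}\Big(u-\sum_{j=1}^k\rho^j\tau_j\Big),\qquad
F(\tau,u)=\sum_{k\ge1}\varepsilon^k\,[H_2(z_k+\tau_k)-H_3(z_k)].$$
Note that $z_{k-1}=\rho(z_k+\tau_k)$. The $k$th term is $O(\theta^k)$, so $F$ is continuous.

The $u$-derivative of that term is $\theta^k[s_2(z_k+\tau_k)-s_3(z_k)]$. It is bounded by $5\theta^k$ and is $2^k$-Lipschitz in $u$. It is also nonincreasing, because $|z_k+\tau_k|<2$ implies $|z_k|<3$. Its $\alpha$-Hölder constant is at most $10(2\rho^{1-\alpha})^k$. Hence $F(\tau,\cdot)$ is concave and $C^{1,\alpha}$, uniformly in $\tau$.

At $u=\sum_j\rho^j\tau_j$, all $|z_k|\le1$, and
$$2F(\tau,u)=\sum_{k\ge1}(2\varepsilon^{k-1}z_{k-1}^2-\varepsilon^kz_k^2)\ge0.$$
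Also $F(0,\cdot)\le0$, since $H_2\le H_3$. Therefore
$$\max_uF(\tau,u)\ge0=\max_uF(0,u). \tag{3.5}$$

*Step 2: partial derivatives.* Termwise differentiation gives the continuous derivatives $\partial F/\partial\tau_k=\varepsilon^kr_k$, where
$$r_k=s_3(z_k)+\sum_{j>k}\theta^{j-k}[s_3(z_j)-s_2(z_j+\tau_j)]=s_3(z_k)+O(\theta). \tag{3.6}$$
Thus $|r_k|\le4$, and $F(\cdot,u)$ is $4$-Lipschitz. We claim that
$$\tau_{k+1}\ge\tfrac14\quad\Longrightarrow\quad r_k\le-\theta/20\ \text{ or }\ r_{k+1}\ge1/9. \tag{3.7}$$

Write $z=z_{k+1}$ and $b=\tau_{k+1}$. If $z\ge1/8$, the second alternative holds. Otherwise use
$$r_k=s_3(\rho(z+b))+\theta[s_3(z)-s_2(z+b)]+O(\theta^2).$$
If $z+b\ge-2$, this equals $\theta(z-b)/2+O(\theta^2)\le-\theta/16+O(\theta^2)$. If $z+b<-2$, the first term is at most $-\theta$ and the bracket is nonpositive. This proves (3.7).

Replacing $(\tau,u)$ by $(-\tau,-u)$ changes the sign of every $r_k$. So $\tau_{k+1}\le-1/4$ implies $r_k\ge\theta/20$ or $r_{k+1}\le-1/9$.

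*Step 3: a compact subset.* Let $G=\gamma\mathbb Z\cap[-7/8,7/8]$, and define
$$D=\big([-1,1]\times[\tfrac12,1]\big)\cup\bigcup_{t\in G}\operatorname{co}\{(t-\gamma,\tfrac12),(t,\tfrac12),(t,\tfrac14)\},$$
$$K=\{(a,b,c)\in[-1,1]^3:\ 1-c\le16(1-a),\ \ 1-c\le8b-4\}.$$
The slice $c=1$ of $K$ is the rectangle in $D$, and
$$G\times[\tfrac34,1]\times[-1,1]\subset K. \tag{3.8}$$
Put $E^+=(D\times\{1\})\cup K$, and let $E^-$ be its image under $(a,b,c)\mapsto(-a,-b,c)$. Define
$$T_k=\{(t_1,\dots,t_{k-1},a,b,c,1,1,\dots):\ t_i\in G,\ (a,b,c)\in E^+\cup E^-\},$$
$$T=G^{\mathbb N}\cup\bigcup_{k\ge1}T_k.$$
The sets $T_k$ and $G^{\mathbb N}$ are compact, and limits of points of $T_k$ as $k\to\infty$ lie in $G^{\mathbb N}$. So $T$ is compact, and it contains $0$.

*Step 4: descent within $T$.* We show that, for every $u$, the slope of $F(\cdot,u)$ on $(T,d)$ is at least $\theta/40$ at each $\tau$ with $|\tau_1|<3/4$.

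Suppose first that $\tau\in G^{\mathbb N}$, and fix $k$. Increase $\tau_k$ by $1/8$ if $z_k\le0$, and decrease it by $1/8$ otherwise. Since $\partial z_k/\partial\tau_k=-1$, integration of (3.6) shows that $F$ falls by at least $\varepsilon^k(1/128-O(\theta))$. Now replace all later entries by $1$, which changes $F$ by $O(\varepsilon^{k+1})$. The resulting point lies in $T_k$, within distance $\varepsilon^k$ of $\tau$. Letting $k\to\infty$ proves the bound.

Otherwise, take the least $k$ with $\tau\in T_k$, and let $(a,b,c)$ be its triple. If $c=1$, then $|a|<3/4$. Indeed, this is the hypothesis when $k=1$, and for $k\ge2$ the contrary would put $\tau$ in $T_{k-1}$ by (3.8) or its reflection. If $c=1$, $a\in G$ and $|b|<1/2$, regard $\tau$ instead as a point of $T_{k+1}$ with triple $(b,1,1)$, and rename the index and the triple.

Suppose the resulting triple lies in $E^+$. Then $b\ge1/4$, and there are two cases.

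- If $c<1$, the triple lies in $K$, with $a<1$ and $b>1/2$. Short moves in either direction $(1,0,16)$ or $(0,-1,8)$ stay in $K$.
- If $c=1$, then $|a|<3/4$, and either $b\ge1/2$ or $a\notin G$. Short moves in either direction $(1,0,0)$ or $(4\gamma,-1,0)$ stay in $D\times\{1\}$. This is because the intervals $[t-\gamma,t)$, $t\in G$, cover $[-3/4,3/4]$, and the slanted sides of the triangles have direction $(4\gamma,-1)$.

In both cases the first direction has $d$-length $\varepsilon^k(1+O(\varepsilon^2))$, and the derivative of $F$ along it is $\varepsilon^k(r_k+O(\varepsilon^2))$. The second has length $\varepsilon^{k+1}(1+O(\varepsilon))$ and derivative $\varepsilon^{k+1}(-r_{k+1}+O(\varepsilon))$. By (3.7), one of them gives slope at least $\theta/40$. For $E^-$, reverse the first two components of both directions and use the reflected form of (3.7).

*Step 5: embedding.* Give $\mathbb R^7$ the $\ell^1$ norm and the standard basis $e_0,\dots,e_6$. Set $\iota(\tau)=\sum_k\varepsilon^k\tau_ke_{k\bmod7}$. We claim that
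$$\tfrac12d(\tau,\tau')\le\|\iota(\tau)-\iota(\tau')\|\le d(\tau,\tau')\qquad(\tau,\tau'\in T). \tag{3.9}$$
Only the lower bound needs proof. Each point of $T$ consists of an initial block in $G$, possibly infinite, followed by at most three exceptional entries and a final block of ones. Let $j$ be the first index where $\tau$ and $\tau'$ differ. The indices $j,\dots,j+6$ use distinct axes, and one of them, say $i$, is exceptional for neither sequence.

If $i$ lies in both final blocks, all differences occur among these seven indices, and the distance is preserved. If $i$ lies in both initial blocks, then $|\tau_j-\tau'_j|\ge\gamma$. In the remaining case, $|\tau_i-\tau'_i|\ge1/8$. In the last two cases the seven indices contribute at least $\varepsilon^{j+6}/8$ to $d(\tau,\tau')$, while all later indices contribute at most $3\varepsilon^{j+7}$. This proves (3.9) for small $\rho$.

*Step 6: extension.* Identify $T$ with $\iota(T)$. The functions $F(\cdot,u)$ are uniformly bounded and $8$-Lipschitz on $T$. We use Whitney's extension operator [14, Chapter VI, §2.2]. It maps bounded Lipschitz functions on a closed set boundedly to bounded Lipschitz functions on the whole space. Its value at each point is a finite convex combination of values on the set, with points and weights independent of the function.

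We obtain extensions $\tilde F(\cdot,u)$ with a common Lipschitz constant $L$. Each $\tilde F(x,\cdot)$ is a convex combination of functions $F(\tau,\cdot)$. As in Clarke's exact penalization [3], put
$$f(x,u)=\tilde F(x,u)+(L+1)\operatorname{dist}(x,T).$$
Continuity and property 1 follow from Step 1. If $\tau\in T$ is nearest to $x$, then $f(x,u)\ge F(\tau,u)$, so (3.5) gives property 2.

Outside $T$, moving towards a nearest point shows that the slope of $f(\cdot,u)$ is at least $1$. At points of $T$ near $0$, Step 4 and (3.9) give slope at least $\theta/40$. This proves property 3. □

We do not claim that the dimension $7$ is minimal, and we do not know whether Theorem 3.3(ii) extends to infinite-dimensional uncertainty sets.
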